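# A short convergence proof for the self-scaling BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of both convergence theorems of Nocedal and Yuan (1993) for the self-scaling BFGS method with a Wolfe line search. If the objective is convex, twice continuously differentiable and bounded below, and its Hessian is bounded on the initial level set, then $\liminf\|g_k\|=0$. If it is also uniformly convex on that set, and its Hessian is Lipschitz continuous at the minimizer, then convergence is linear and the search directions approach Newton's direction. The proofs rest on the observation that, up to a scalar factor, the update replaces the gradient in one rank-one term by a vector whose squared length is bounded by a multiple of the decrease in the objective.

*Key words:* Quasi-Newton method, self-scaling, global convergence, linear convergence.

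## 1. Introduction

We are concerned with the self-scaling BFGS method of Oren and Luenberger (1974) for the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Let $g$ and $G$ be the gradient and Hessian of $f$, and write $f_k=f(x_k)$ and $g_k=g(x_k)$. Starting from a point $x_1$ and a symmetric positive definite matrix $B_1$, the method takes the steps

$$s_k=x_{k+1}-x_k=\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k. \tag{1.2}$$

Any stepsize $\alpha_k>0$ is allowed that meets the Wolfe conditions

$$f_{k+1}\le f_k+\delta_1g_k^Ts_k, \tag{1.3}$$

$$g_{k+1}^Ts_k\ge\delta_2g_k^Ts_k, \tag{1.4}$$

with fixed $0<\delta_1<\delta_2<1$. With $y_k=g_{k+1}-g_k$, the next matrix is

$$B_{k+1}=\phi_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right]+\frac{y_ky_k^T}{y_k^Ts_k},\qquad \phi_k=\frac{y_k^Ts_k}{s_k^TB_ks_k}. \tag{1.5}$$

The method stops if a gradient vanishes, so we assume that $g_k\ne0$ for all $k$. We use the Euclidean norm and the matrix norm it induces.

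Powell (1976) proved the global convergence of the unscaled BFGS method on convex functions by following the trace and determinant of $B_k$. Byrd and Nocedal (1989) combined the two into one potential function, from which Ding, Jin, Yang and Zhou (2026) obtain complexity bounds. These arguments do not apply directly to (1.5), because $\phi_k$ rescales the old matrix at every step. Al-Baali (1998) treats self-scaling methods in which the scaling factor is restricted.

For (1.5) itself, the simplest analysis we know is the original one of Nocedal and Yuan (1993). They normalize the matrices to have constant determinant and study the trace, and we take this approach from them. Their proof of global convergence uses rescaled stepsizes, an infinite product and the theorem of Zoutendijk (1970). Their proof of linear convergence starts from global convergence, bounds the product of the optimality gap with the $2n$th power of the trace, estimates the $n$th power of the trace separately on good and bad iterations, and then counts the good ones. Boundedness of the trace is deduced afterwards from the linear rate.

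In Section 2 we write the update in a form that displays the sign of the change in the trace, and global convergence follows at once. In Section 3 we bound the trace directly by means of a telescoping sum. The linear rate is then a consequence, with no case distinction, no counting and no appeal to the global convergence theorem. Section 4 reads off the behavior of the search directions. All the estimates that we use are proved below.

## 2. Global convergence

We work under the following hypotheses.

**Assumptions 2.1.** (1) The function $f$ is twice continuously differentiable and bounded below. (2) The set $D=\{x:f(x)\le f_1\}$ is convex, and for some $M>0$ the eigenvalues of $G(x)$ lie in $[0,M]$ for all $x\in D$.

Part (2) holds whenever $f$ is convex and $G$ is bounded on $D$, as Nocedal and Yuan assume.

Suppose that $B_k$ is positive definite. Then $g_k^Ts_k<0$, and (1.4) gives

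$$y_k^Ts_k\ge(1-\delta_2)|g_k^Ts_k|>0. \tag{2.1}$$

We rescale $y_k$ so that it has the same component along $s_k$ as the gradient:

$$z_k=\frac{g_k^Ts_k}{y_k^Ts_k}\,y_k,\qquad z_k^Ts_k=g_k^Ts_k. \tag{2.2}$$

Let $p_k=g_k^TB_k^{-1}g_k$. By (1.2) we have $B_ks_k=-\alpha_kg_k$, $s_k^TB_ks_k=\alpha_k^2p_k$ and $g_k^Ts_k=-\alpha_kp_k$, so (1.5) becomes

$$\frac{B_{k+1}}{\phi_k}=B_k+\frac{z_kz_k^T-g_kg_k^T}{p_k}. \tag{2.3}$$

The right-hand side equals $EB_kE^T$, where $E=I+(z_k-g_k)s_k^T/g_k^Ts_k$. Indeed, $Eg_k=z_k$, and the symmetric matrix $P=B_k-g_kg_k^T/p_k$ satisfies $Ps_k=0$, whence $EPE^T=P$. (Product forms of quasi-Newton updates go back to Brodlie, Gourlay and Greenstadt, 1973.) By (2.2), $\det E=1$. Thus, by induction, every $B_k$ is positive definite, and $\det B_{k+1}=\phi_k^n\det B_k$.

Now define

$$\bar B_k=\frac{B_k}{(\det B_k)^{1/n}},\qquad t_k=\operatorname{tr}\bar B_k,\qquad w_k=\frac{\|g_k\|^2}{g_k^T\bar B_k^{-1}g_k},\qquad r_k=\frac{\|z_k\|^2}{\|g_k\|^2}.$$

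The number $t_k/n$ is the measure of conditioning studied by Dennis and Wolkowicz (1993). Dividing (2.3) by $(\det B_k)^{1/n}$ and taking traces, we find

$$t_{k+1}=t_k+w_k(r_k-1). \tag{2.4}$$

The eigenvalues of $\bar B_k$ are at most $t_k$ and their product is one, so each is at least $t_k^{1-n}$. Since $w_k$ lies between the smallest and the largest of them,

$$t_k^{1-n}\le w_k\le t_k. \tag{2.5}$$

It remains to estimate $z_k$. By (1.3) the iterates lie in the convex set $D$. Hence $y_k=\bar G_ks_k$, where $\bar G_k=\int_0^1G(x_k+\tau s_k)\,d\tau$ has its eigenvalues in $[0,M]$. This gives Powell's inequality $\|y_k\|^2=s_k^T\bar G_k^2s_k\le My_k^Ts_k$. Combining it with (2.1) and (1.3), we obtain

$$\|z_k\|^2=\frac{\|y_k\|^2}{y_k^Ts_k}\cdot\frac{|g_k^Ts_k|}{y_k^Ts_k}\cdot|g_k^Ts_k|\le C(f_k-f_{k+1}),\qquad C=\frac{M}{\delta_1(1-\delta_2)}. \tag{2.6}$$

This is a form of the standard estimate for the decrease in a Wolfe step; compare Ding et al. (2026, Lemma 2.1).

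**Theorem 2.1.** *Under Assumptions 2.1, and for every symmetric positive definite $B_1$, the iteration (1.2)–(1.5) satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** The sequence $f_k$ decreases and is bounded below, so $z_k\to0$ by (2.6). If the gradients were bounded away from zero, we would have $r_k\le\frac12$ for all large $k$. By (2.4), $t_k$ would eventually decrease, and so would be bounded above by some $T$. But then (2.4) and (2.5) would give $t_{k+1}\le t_k-\frac12T^{1-n}$ for all large $k$, which is impossible since $t_k>0$. □

## 3. Linear convergence

To obtain a rate we use the same hypotheses as Nocedal and Yuan.

**Assumptions 3.1.** (1) The function $f$ is twice continuously differentiable. (2) The set $D$ is convex, and for some $0<m\le M$ the eigenvalues of $G(x)$ lie in $[m,M]$ for all $x\in D$. (3) At the minimizer $x_*$ of $f$, the Hessian is Lipschitz continuous.

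By (2) and Taylor's theorem at $x_1$, the closed set $D$ is bounded. Hence $f$ attains its minimum $f_*$, and Assumptions 2.1 hold. Moreover,

$$\frac m2\|x-x_*\|^2\le f(x)-f_*\le\frac{\|g(x)\|^2}{2m},\qquad x\in D. \tag{3.1}$$

The first inequality comes from expanding $f$ at $x_*$, and shows that $x_*$ is unique. The second comes from expanding at $x$, which gives $f(x)-f_*\le\|g(x)\|u-\frac12mu^2$ with $u=\|x-x_*\|$. Since $G$ is bounded on $D$, part (3) provides a constant $L$ such that

$$\|G(x)-G(x_*)\|\le L\|x-x_*\|,\qquad x\in D. \tag{3.2}$$

Let $R=G(x_*)^{1/2}$. The change of variables $x\mapsto Rx$ replaces $s_k,g_k,y_k,B_k$ by $Rs_k$, $R^{-1}g_k$, $R^{-1}y_k$, $R^{-1}B_kR^{-1}$. It preserves (1.2)–(1.5), with the same $\alpha_k$ and $\phi_k$, and it preserves Assumptions 3.1, with different constants. The conclusions below are also unaffected, so from now on we take $G(x_*)=I$.

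Let $\theta_k$ and $\psi_k$ be the angles that $s_k$ makes with $-g_k$ and $y_k$, respectively. Both are less than $\pi/2$. Since $z_k$ is a negative multiple of $y_k$, (2.2) says that $\|z_k\|\cos\psi_k=\|g_k\|\cos\theta_k$. Squaring, we get

$$r_k-1=\gamma_k-\sin^2\theta_k,\qquad\text{where }\gamma_k=r_k\sin^2\psi_k. \tag{3.3}$$

Thus only $\gamma_k$ can make the trace grow. The factor $r_k$ in $\gamma_k$ will allow us to sum these terms before knowing anything about the rate of convergence.

**Theorem 3.1.** *Under Assumptions 3.1, and for every symmetric positive definite $B_1$, each sequence generated by (1.2)–(1.5) satisfies*

$$f_{k+1}-f_*\le\rho\,(f_k-f_*),\qquad k\ge1,$$

*for some constant $\rho\in[0,1)$. Consequently*

$$f_{k+1}-f_*\le\rho^k(f_1-f_*)\qquad\text{and}\qquad\sum_{k=1}^\infty\|x_k-x_*\|<\infty.$$

**Proof.** By (3.1) and (2.6),

$$2m\,r_k(f_k-f_*)\le\|z_k\|^2\le C(f_k-f_{k+1}). \tag{3.4}$$

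It therefore suffices to bound $r_k$ away from zero. We show that $r_k\to1$.

The distance from $s_k$ to the line spanned by $y_k$ is $\|s_k\|\sin\psi_k$, and it is at most $\|y_k-s_k\|\le\|\bar G_k-I\|\,\|s_k\|$. By convexity, $f\le f_k$ on the segment from $x_k$ to $x_{k+1}$. Hence (3.2) and (3.1) give

$$\sin^2\psi_k\le\|\bar G_k-I\|^2\le\frac{2L^2}{m}(f_k-f_*). \tag{3.5}$$

Multiplying by $r_k$ and using (3.4), we obtain

$$\gamma_k\le\frac{CL^2}{m^2}(f_k-f_{k+1}),\qquad\text{so that}\qquad\Gamma=\sum_{k=1}^\infty\gamma_k<\infty. \tag{3.6}$$

Now (2.4), (2.5) and (3.3) yield

$$t_{k+1}\le(1+\gamma_k)t_k-t_k^{1-n}\sin^2\theta_k. \tag{3.7}$$

Dropping the last term shows that $t_k\le T$ for all $k$, where $T=t_1e^\Gamma$. Summing (3.7) then gives

$$T^{1-n}\sum_{k=1}^\infty\sin^2\theta_k\le t_1+T\Gamma. \tag{3.8}$$

Thus $\gamma_k\to0$ and $\theta_k\to0$, and $r_k\to1$ by (3.3).

As every $r_k$ is positive, $c=\inf_kr_k>0$. Inequality (3.4) gives the first assertion with $\rho=1-2mc/C$, and $\rho\ge0$ because $f_1>f_2\ge f_*$. Finally, (3.1) gives $\|x_k-x_*\|^2\le2\rho^{k-1}(f_1-f_*)/m$, so the errors are summable. □

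## 4. What happens to the search directions?

Nocedal and Yuan also show that the directions approach Newton's, and they identify the stepsizes that give superlinear convergence. Both facts follow from the limits $\gamma_k\to0$ and $\theta_k\to0$ just established.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, the angle between $d_k$ and $-G(x_k)^{-1}g_k$ tends to zero. Moreover, $x_k\to x_*$ Q-superlinearly if and only if $\alpha_k\phi_k\to1$.*

**Proof.** In the variables of Section 3, the first claim holds because $\theta_k\to0$ and $G(x_k)\to I$. Returning to the original variables multiplies both directions by the fixed invertible matrix $R^{-1}$, so the angle between them still tends to zero.

For the second claim, let $\beta_k=\alpha_k\phi_k=-y_k^Ts_k/g_k^Ts_k$ and $\eta_k=\|z_k-g_k\|/\|g_k\|$. The components of $z_k$ and $g_k$ along $s_k$ agree, and their components orthogonal to $s_k$ have lengths $\|z_k\|\sin\psi_k$ and $\|g_k\|\sin\theta_k$. Hence $\eta_k\le\sqrt{\gamma_k}+\sin\theta_k\to0$. Since $g_{k+1}=g_k-\beta_kz_k$,

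$$\left|\frac{\|g_{k+1}\|}{\|g_k\|}-|1-\beta_k|\right|\le\beta_k\eta_k\le(1+|1-\beta_k|)\eta_k.$$

So $\|g_{k+1}\|/\|g_k\|\to0$ if and only if $\beta_k\to1$. The claim follows because $m\|x_k-x_*\|\le\|g_k\|\le M\|x_k-x_*\|$. □

## 5. Final remarks

The proofs are short because one ratio, $r_k$, governs both the change in the trace, through (2.4), and the decrease in the objective, through (2.6).

Lipschitz continuity of the Hessian was needed only to sum the $\gamma_k$, and Hölder continuity at $x_*$ with any exponent $\nu\in(0,1]$ is enough for this. Writing $\Delta_k=f_k-f_*$, we then have $\sin^2\psi_k\le L^2(2\Delta_k/m)^\nu$ in place of (3.5). By (3.4) and the concavity of $u\mapsto u^\nu$, there is a constant $K$ such that

$$\gamma_k\le K\Delta_k^{\nu-1}(\Delta_k-\Delta_{k+1})\le\frac K\nu\left(\Delta_k^\nu-\Delta_{k+1}^\nu\right).$$

This bound also telescopes, so Theorem 3.1 and Corollary 4.1 hold under the weaker hypothesis.

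Corollary 4.1 does not say that unit stepsizes give superlinear convergence. Nocedal and Yuan construct an example in which the required stepsizes tend alternately to $2$ and $\frac12$. That example is separate from their convergence theorems, and we have not revisited it.
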